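# Lossless Black-Box Certification with L-infinity Distance Nets on Correlated Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2022a) proved that a two-layer $\ell_\infty$-distance net can certify any finite separated dataset. For unseen inputs, general constructions need size exponential in the dimension $d$, and randomized smoothing loses a factor of $\sqrt d$ in the radius. We show that both costs can be avoided when the input is one of $n$ signals plus Gaussian noise with an *arbitrary* covariance matrix. We make two contributions.

(i) Given only label queries to *any* classifier, we construct an $\ell_\infty$-distance net whose certified radius is at least the classifier's true robust radius (capped at 1) minus $\delta$, on all but an $\eta$ fraction of the inputs. For $K$ classes and noise of $\ell_\infty$-size $R$, the numbers of neurons and queries are $(nK/\eta)^{\tilde O(R^4/\delta^4)}$, with no further dependence on $d$. For fixed $\delta$ and $\eta$, the running time is polynomial when $R$ is bounded and quasi-polynomial for unit-variance noise.

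(ii) We show that an exponential dependence on $1/\delta$ is necessary, and that the conclusion fails for two Gaussians with different covariances.

The core of the construction is a game in which two players move the input along a reversible random walk that gradually forgets it.

## 1 Introduction

Small $\ell_\infty$ perturbations can change the predictions of accurate neural networks (Szegedy et al., 2014). Adversarial training gives models that resist known attacks but carry no guarantee (Madry et al., 2018). Certified defenses give a guarantee, usually at a much lower accuracy (Wong & Kolter, 2018; Gowal et al., 2018). Ideally, one would take any robust model and convert it into a certified one without losing robustness. Randomized smoothing is a black-box conversion suited to $\ell_2$ perturbations (Cohen et al., 2019). With noise of constant size per coordinate, however, its $\ell_\infty$ radius is of order $d^{-1/2}$ (Blum et al., 2020; Kumar et al., 2020; Yang et al., 2020).

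The $\ell_\infty$-distance net (Zhang et al., 2021) is a natural target for such a conversion, because one forward pass gives a deterministic certificate. Zhang et al. (2022a) showed that $n$ hidden neurons certify any $n$ separated points at the optimal radius, and argued that the global Lipschitz property is therefore sufficient for certification. Their network stores the dataset, so the theorem does not cover fresh inputs. The universal approximation theorem covers all inputs, but needs exponentially many neurons. Without assumptions on the distribution, this exponential cost is unavoidable (Li et al., 2022).

In this paper, we give such a conversion for inputs of the form signal plus Gaussian noise. We assume nothing about the classifier. It may be discontinuous, may have no short description, and may depend on the noise as well as on the signal. We also assume nothing about the correlations of the noise. Its covariance may be dense, singular or badly conditioned. This matters because the pixels of an image are strongly correlated, and whitening them destroys the $\ell_\infty$ geometry.

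Our network is a deep version of the nearest neighbor classifier. It takes alternating maxima and minima over a random tree, and each leaf is a signed combination of $\ell_\infty$-distances plus a bias. The biases come from a simple empirical attack on the given classifier. The attack is allowed to miss adversarial examples, since the network is 1-Lipschitz whatever its biases are. A symmetry argument then shows that the network has the required margin on almost every input.

To summarize, on correlated Gaussian data, almost all the robustness of any classifier can be made certifiable using the global Lipschitz property alone. Our results are theoretical, and the exponents are too large for direct use.

## 2 Preliminary

Throughout, $\|\cdot\|$ is the $\ell_\infty$-norm, Lipschitz constants refer to this norm, and all functions are measurable. An $\ell_\infty$-distance net $g$ with $L$ layers takes $x^{(0)}=x$ and computes
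$$x^{(l)}_i=\|x^{(l-1)}-w^{(l,i)}\|+b^{(l)}_i,\qquad g(x)=x^{(L)}.$$
Its *size* is the number of neurons. Every such network is 1-Lipschitz. Define
$$\mathsf{margin}(x,y;g)=g_y(x)-\max_{c\ne y}g_c(x).$$
Then $g$ predicts $y$ at every point at distance less than $\mathsf{margin}(x,y;g)/2$ from $x$.

We compare this certified radius with the true radius of an arbitrary classifier.

**Definition 2.1.** The *robust radius* of $h:\mathbb R^d\to[K]$ at $x$ is
$$\rho(x)=\min\big\{1,\ \inf\{\|x'-x\|:h(x')\neq h(x)\}\big\}.$$
The *signed radius* for class $c$ is $r_c(x)=\rho(x)$ if $h(x)=c$, and $r_c(x)=-\rho(x)$ otherwise.

**Proposition 2.2.** The functions $\rho$ and $r_c$ are 1-Lipschitz.

*Proof.* If $h(x)=h(x')$, then $\rho(x)$ and $\rho(x')$ are capped distances to the same set. If $h(x)\ne h(x')$, then $\rho(x)+\rho(x')\le\|x-x'\|$, since otherwise some point of the segment $[x,x']$ would carry both labels. ∎

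## 3 Expressive Power of $\ell_\infty$-distance Nets on Unseen Inputs

In this section we state our main result. We work with the following model of the inputs.

**Definition 3.1.** (Gaussian data) Let $s_1,\dots,s_n\in[0,1]^d$ be *signals*, and let $\Sigma$ be any positive semidefinite matrix. An input has the form $s_a+\xi$ with $\xi\sim\mathcal N(0,\Sigma)$. Given $\eta$, a *noise radius* is a number $R\ge1$ with $\Pr[\|\xi\|>R]\le\eta/2$.

If $\Sigma_{ii}\le1$ for all $i$, then $R=\sqrt{2\ln(4d/\eta)}$ is a noise radius. Below, $\tilde O$ hides powers of $\log(R/\delta)$. Running time counts real arithmetic operations, Gaussian samples and queries.

**Theorem 3.2.** Let $\delta,\eta\in(0,1/2]$. There is a randomized algorithm that takes the signals, $\Sigma$ and $R$, makes non-adaptive label queries to an arbitrary classifier $h:\mathbb R^d\to[K]$, and outputs an $\ell_\infty$-distance net $g$ with the following property. With probability at least $1-\eta$ over the algorithm and an independent $\xi\sim\mathcal N(0,\Sigma)$, every input $x=s_a+\xi$, $a\in[n]$, with $\rho(x)>\delta$ satisfies
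$$\tfrac12\,\mathsf{margin}(x,h(x);g)\ \ge\ \rho(x)-\delta. \tag{1}$$
The network has $\tilde O(R^2/\delta^2)$ layers. Its size and the number of queries are at most
$$S=(nK/\eta)^{\tilde O(R^4/\delta^4)},$$
and the running time is $S\cdot\mathrm{poly}(d)$.

*Proof sketch.* First consider a single Gaussian. Two players alternately move the input by small steps of a reversible random walk, and each pays for the length of their own step. Each player chooses from many more random steps than the previous one. By reversibility, a player can then almost always cancel the effect of the opponent's last move. The value of the game therefore stays close to the payoff at the starting point.

The walk contracts linearly, so its final position hardly depends on the input. The value thus depends on the input essentially only through the payments, which are $\ell_\infty$-distances with total weight at most one. To handle several signals, we cover each pair by one Gaussian with an extra direction of variance. Section 4 and Appendix A give the full proof. ∎

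The same construction approximates real-valued functions.

**Theorem 3.3.** Given value queries to a 1-Lipschitz $f:\mathbb R^d\to\mathbb R$, one can construct an $\ell_\infty$-distance net $g$, within the bounds of Theorem 3.2 for $K=1$, such that
$$\Pr\Big[\max_{a\in[n]}|g(s_a+\xi)-f(s_a+\xi)|\le\delta\Big]\ge1-\eta.$$

Because very small failure probabilities are affordable, the data need not be exactly Gaussian.

**Corollary 3.4.** Suppose $\Sigma_{ii}\le1$ for all $i$, and let $\mu$ be a mixture of the laws $\mathcal N(s_a,\Sigma)$. Let $\mathcal D$ be any distribution of labeled examples whose input marginal satisfies $\mathrm{KL}(\mathcal D_x\|\mu)\le H$. In time
$$\exp\big(\mathrm{poly}(\log(ndK),H,1/\delta,1/\eta)\big)$$
one can convert any classifier $h$ into an $\ell_\infty$-distance net whose expected certified accuracy at every radius $\epsilon\ge 0$ is at least
$$\Pr_{(x,y)\sim\mathcal D}\big[h(x)=y,\ \rho(x)>\epsilon+\delta\big]-\eta .$$

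For example, suppose that the class supports of $\mathcal D$ are at distance at least $2r$ from each other, with $r\le1$. The nearest-class rule then has $\rho\ge r$ on the data. Hence a net of the above size has certified *test* accuracy at least $1-\eta$ at every $\epsilon<r-\delta$.

**Remark 3.5.** The signals may range over any subset of $[0,1]^d$ that has an $\ell_\infty$ $\delta$-net of size $n$, such as a low-dimensional manifold. Since $g$ and $\rho$ are 1-Lipschitz, Theorem 3.2 then holds with $3\delta$ in place of $\delta$. The proof also applies verbatim to any other norm on the input in which the signals have diameter at most one. In that case $R$, $\rho$ and the distances in the first layer are measured in that norm.

Theorem 3.2 is significant in two respects. First, its cost depends neither on the complexity of $h$ nor on the rank of $\Sigma$. Fix $\delta$ and $\eta$. If the noise typically stays within the pixel range, then $R=1$ and the conversion takes polynomial time. For unit-variance noise it takes quasi-polynomial time. In both cases, covering the typical inputs by small balls can require exponentially many of them.

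Second, the loss in radius is additive and arbitrarily small, and one network serves all radii. This is achieved without verifying $h$ at any point. The certificate applies to the new classifier $g$, and it is sound at every input. The assumption on the data is used only to show that the certified radius is large.

## 4 Constructing the Network

We describe the construction for one centered Gaussian $\mu=\mathcal N(0,\Gamma)$.

### 4.1 Problems of the Nearest Neighbor Construction

Every 1-Lipschitz function satisfies the two identities behind the extension theorem of McShane (1934):
$$f(x)=\max_z\,[f(z)-\|x-z\|]=\min_z\,[f(z)+\|x-z\|]. \tag{2}$$
A nearest neighbor network restricts $z$ to stored points. This is exact at those points, but not at a fresh input. Two samples of $\mathcal N(0,I)$ are within distance one with probability $e^{-\Omega(d)}$, so all stored samples are far from $x$.

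We instead reach a stored point through many short steps, and apply (2) at each step. Restricting a maximum to finitely many steps lowers its value, and restricting a minimum raises it. We alternate the two so that these errors cancel.

### 4.2 Our Solution

**The random walk.** For $\gamma\in(0,1)$, a *step* is the random map
$$F(y)=(1-\gamma)y+\sqrt{2\gamma-\gamma^2}\,G,\qquad G\sim\mu .$$
If $X\sim\mu$ is independent of $G$ and $Y=F(X)$, then $(X,Y)$ is centered Gaussian, with both covariances equal to $\Gamma$ and cross-covariance $(1-\gamma)\Gamma$. So $(X,Y)$ and $(Y,X)$ have the same law. In particular, *given $Y$, the point $X$ is distributed as a fresh step from $Y$.*

**The game.** Fix an integer $N\ge2$. Consider a tree of depth $D$ in which each node at depth $k<D$ has $N^{k+1}$ children. The root has depth $0$, and every other node $v$ carries an independent step $F_v$. Given a payoff $\varphi:\mathbb R^d\to\mathbb R$, set $W_v=\varphi$ at depth $D$. For a node $u$ at depth $k<D$, set
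$$W_u(y)=\begin{cases}\max_v\,\big[W_v(F_v(y))-\|F_v(y)-y\|\big],&k\text{ even},\\[2pt] \min_v\,\big[W_v(F_v(y))+\|F_v(y)-y\|\big],&k\text{ odd},\end{cases} \tag{3}$$
where $v$ ranges over the children of $u$. Write $V^{D,\varphi}$ for the function at the root.

The next lemma is the main step. It requires no regularity of $\varphi$.

**Lemma 4.1.** Let $X\sim\mu$ and let $Y$ be a step from $X$, with $(X,Y)$ independent of the tree.

(a) If $D$ is even, then $\Pr\big[V^{D,\varphi}(X)>\varphi(X)\big]\le \dfrac{D}{2N}$.

(b) If $D$ is odd, then $\Pr\big[V^{D,\varphi}(X)+\|X-Y\|<\varphi(Y)\big]\le\dfrac{D+1}{2N}$.

*Proof.* Give the root a parent at depth $-1$. This parent has $N^0=1$ child and follows the rule (3). Let $W_k$ be a random function with the law of $W_u$ for a node $u$ at depth $k$, independent of $X$.

Let $k$ be odd with $-1\le k\le D-2$. Expanding two levels gives
$$W_k(X)=\min_{j\le N^{k+1}}\Big[\|X-Y_j\|+\max_{l\le N^{k+2}}\big(W^{jl}(Z_{jl})-\|Z_{jl}-Y_j\|\big)\Big].$$
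Here the $Y_j$ are steps from $X$, the $Z_{jl}$ are steps from $Y_j$, and the $W^{jl}$ are independent copies of $W_{k+2}$. Let $W'$ be one more independent copy of $W_{k+2}$. If $W_k(X)<W'(X)$, then for some $j$,
$$W'(X)-\|X-Y_j\|\ >\ W^{jl}(Z_{jl})-\|Z_{jl}-Y_j\|\quad\text{for all }l. \tag{4}$$

Fix $j$ and condition on $Y_j$ alone. By reversibility, the pair $(X,W')$ and the $N^{k+2}$ pairs $(Z_{jl},W^{jl})$ are independent and identically distributed. Event (4) says that the first pair has the strictly largest score, which has probability at most $1/(N^{k+2}+1)$. A union bound over $j$ gives $\Pr[W_k(X)<W'(X)]\le1/N$. Therefore
$$\Pr[W_k(X)<\varphi(X)]\le\Pr[W_{k+2}(X)<\varphi(X)]+1/N\qquad(k\text{ odd}). \tag{5}$$
Negating all values exchanges the two cases of (3). The same argument thus gives
$$\Pr[W_k(X)>\varphi(X)]\le\Pr[W_{k+2}(X)>\varphi(X)]+1/N\qquad(k\text{ even}). \tag{6}$$

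Recall that $W_D=\varphi$. For even $D$, applying (6) at $k=0,2,\dots,D-2$ proves (a). For odd $D$, applying (5) at $k=-1,1,\dots,D-2$ gives
$$\Pr\big[V^{D,\varphi}(Y)+\|X-Y\|<\varphi(X)\big]\le\frac{D+1}{2N}.$$
Exchanging $X$ and $Y$ proves (b). ∎

**The Lipschitz formula.** Start the walk at $x$, and let $y_v(x)$ be its position at node $v$. At depth $k$,
$$y_v(x)=(1-\gamma)^kx+z_v,\qquad z_v:=y_v(0).$$
If $v$ has depth $k$ and parent $u$, it follows that
$$\|y_v(x)-y_u(x)\|=\alpha_k\|x-w_v\|,\qquad\text{where }\ \alpha_k=\gamma(1-\gamma)^{k-1},\quad w_v=\frac{z_v-z_u}{\alpha_k}.$$
Take an odd depth $T$, and replace the payoff at each node $v$ of that depth by a constant bias $b_v$. The value at the root becomes
$$q(x)=\max_{v_1}\min_{v_2}\cdots\max_{v_T}\Big[b_{v_T}+\sum_{k=1}^T(-1)^k\alpha_k\|x-w_{v_k}\|\Big], \tag{7}$$
where $v_1,\dots,v_T$ is a path down from the root. Since $\sum_k\alpha_k\le1$, the function $q$ is 1-Lipschitz *for every choice of biases*. In the limiting case $T=1$, $\gamma=1$, it has the nearest neighbor form used by Zhang et al. (2022a).

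**The biases.** To approximate a function $f$, we take $b_v=f(z_v)$.

For a classifier we cannot compute the robust radius at $z_v$, so we estimate it by a line search with precision $\theta$. Extend the tree to depth $T+1$. For each node $v$ at depth $T$ and each child $v'$, query $h$ on the segment $[z_v,z_{v'}]$ at all distances $0,\theta,2\theta,\ldots\le1$ from $z_v$. Let $\hat\rho_v$ be the smallest distance at which a label other than $h(z_v)$ is found, and let $\hat\rho_v=1$ if none is found. For class $c$ we use
$$b_v=\begin{cases}\hat\rho_v,&h(z_v)=c,\\-1,&h(z_v)\ne c.\end{cases} \tag{8}$$
This attack may overestimate the true radius badly. The proof uses only that it does about as well as one more move of the minimizing player.

## 5 Investigating the Limits of the Conversion

We show that two features of Theorem 3.2 are necessary. Both proofs are in Appendix B.

**Dependence on the precision.** The size must be exponential in $1/\delta$.

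**Proposition 5.1.** Let $\delta\le1/2$ and $\eta\le1/16$, and suppose that $d=\lfloor\ln(1/(8\eta))/(2\delta)\rfloor$ is sufficiently large. There is a binary classifier on $\mathbb R^d$ with the following property. If, with probability at least $1-\eta$ over $x\sim\mathcal N(0,I)$, an $\ell_\infty$-distance net satisfies (1) whenever $\rho(x)>\delta$, then its size is $(1/\eta)^{\Omega(1/\delta)}$.

**The shared covariance.** Any one covariance is allowed, but two are not.

**Proposition 5.2.** Let $d\ge2$ be a power of two. There are two equally likely classes $\mathcal N(0,\Sigma_+)$ and $\mathcal N(0,\Sigma_-)$, with all coordinate variances at most one, such that:

(a) some classifier is correct and has $\rho\ge1/3$ with probability $1-e^{-\Omega(d)}$;

(b) every $\ell_\infty$-distance net with $L$ layers and width at most $M$, where $M\ge d$, has certified accuracy at radius $\epsilon>0$ at most
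$$\frac12+O\Big(\frac{L^2\ln(2M)}{\epsilon^2\sqrt d}\Big).$$

For fixed $n,K,\delta,\eta$ and variances at most one, the networks of Theorem 3.2 have $L^2\ln M=\mathrm{polylog}(d)$. On this task, such networks certify a constant radius on barely half of the inputs.

## 6 Related Work

**Lipschitz networks.** Anil et al. (2019) and Zhang et al. (2021) proved universal approximation theorems for Lipschitz architectures. Zhang et al. (2022b) studied their ability to represent Boolean functions and order statistics. Li et al. (2022) showed that robust generalization can require size exponential in $d$, and gave upper and lower bounds exponential in the dimension of a data manifold. Our inputs may have full dimension.

**Black-box certification and Gaussian models.** The barriers for randomized smoothing cited in Section 1 concern certificates derived from a smoothed classifier. Our construction is of a different form and uses the data distribution. Gaussian classes are a standard model for robust generalization (Schmidt et al., 2018; Bhagoji et al., 2019), and Emmanouilidis et al. (2026) derive certified classifiers from Gaussian mixture structure. In Theorem 3.2 the label need not be the mixture component. Lange et al. (2026a,b) use Gaussian smoothing to learn robust classifiers and Lipschitz functions in Gaussian space, in the Euclidean setting. They address learning from examples, whereas we assume label queries.

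**Structure of Lipschitz functions.** Austin (2016) proved that, under products of connected and locally connected spaces, $\ell_\infty$-Lipschitz functions are close to functions of boundedly many coordinates. This is the closest structural result to Theorem 3.3, and its proof uses independence of the coordinates. Gopalan et al. (2016) built shallow formulas for low-sensitivity Boolean functions by recursive majority votes over noisy copies of the input. We share their idea of recursing until the input is forgotten.

**Games and exchangeability.** Recursion (3) resembles the games of Kohn & Serfaty (2006) and Peres et al. (2009). Lemma 4.1 is a sampled analogue of the inequality between a function and its double $c$-transform in optimal transport (Villani, 2009). Besag & Clifford (1989) observed that a stationary point is exchangeable with fresh samples drawn from its predecessor, and used this for significance tests. Line search along chosen directions is a standard hard-label attack (Cheng et al., 2019). Combining networks for pairs of signals by a max-min is the usual lattice step of the Stone–Weierstrass theorem.

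## 7 Conclusion

We showed that, on Gaussian data with any covariance, label queries suffice to convert any classifier into an $\ell_\infty$-distance net with an arbitrarily small loss of radius. This extends the sufficiency of global Lipschitz certification from finite datasets to a broad family of full-dimensional distributions.

Several questions remain open. The power of $1/\delta$ in the exponent lies between one and four. Our algorithm must be given the signals and the covariance, and we do not know whether gradient training can find comparable networks. Finally, Lemma 4.1 holds for every reversible walk, but formula (7) uses the linear contraction of the Gaussian walk. We have not been able to extend the theorem to all log-concave distributions.

## References

- C. Anil, J. Lucas, R. Grosse. Sorting out Lipschitz function approximation. ICML, 2019.
- T. Austin. On the failure of concentration for the $\ell_\infty$-ball. Israel J. Math., 2016.
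- J. Besag, P. Clifford. Generalized Monte Carlo significance tests. Biometrika, 1989.
- A. N. Bhagoji, D. Cullina, P. Mittal. Lower bounds on adversarial robustness from optimal transport. NeurIPS, 2019.
- A. Blum, T. Dick, N. Manoj, H. Zhang. Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. JMLR, 2020.
- S. Chatterjee. An error bound in the Sudakov–Fernique inequality. arXiv preprint, 2005.
- M. Cheng et al. Query-efficient hard-label black-box attack: an optimization-based approach. ICLR, 2019.
- J. Cohen, E. Rosenfeld, Z. Kolter. Certified adversarial robustness via randomized smoothing. ICML, 2019.
- K. Emmanouilidis, T. Ding, N. Nguyen, N. Loizou, R. Vidal. Certified robustness from approximate Gaussian mixture structures in pretrained latent spaces. arXiv:2605.25352, 2026.
- P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning, 1995.
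- P. Gopalan, N. Nisan, R. Servedio, K. Talwar, A. Wigderson. Smooth Boolean functions are easy: efficient algorithms for low-sensitivity functions. ITCS, 2016.
- S. Gowal et al. On the effectiveness of interval bound propagation for training verifiably robust models. arXiv preprint, 2018.
- R. Kohn, S. Serfaty. A deterministic-control-based approach to motion by curvature. Comm. Pure Appl. Math., 2006.
- A. Kumar, A. Levine, T. Goldstein, S. Feizi. Curse of dimensionality on randomized smoothing for certifiable robustness. ICML, 2020.
- J. Lange, C. Marcussen, A. Vasilyan. Geometrically constrained learning I: agnostically learning adversarially robust classifiers. arXiv:2611.27852, 2026a.
- J. Lange, C. Marcussen, A. Vasilyan. Geometrically constrained learning II: agnostic proper learning of Lipschitz functions. arXiv:2611.27700, 2026b.
- B. Li, J. Jin, H. Zhong, J. Hopcroft, L. Wang. Why robust generalization in deep learning is difficult: perspective of expressive power. NeurIPS, 2022.
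- A. Madry et al. Towards deep learning models resistant to adversarial attacks. ICLR, 2018.
- E. McShane. Extension of range of functions. Bull. Amer. Math. Soc., 1934.
- Y. Peres, O. Schramm, S. Sheffield, D. Wilson. Tug-of-war and the infinity Laplacian. J. Amer. Math. Soc., 2009.
- L. Schmidt et al. Adversarially robust generalization requires more data. NeurIPS, 2018.
- C. Szegedy et al. Intriguing properties of neural networks. ICLR, 2014.
- C. Villani. *Optimal Transport: Old and New.* Springer, 2009.
- E. Wong, Z. Kolter. Provable defenses against adversarial examples via the convex outer adversarial polytope. ICML, 2018.
- G. Yang et al. Randomized smoothing of all shapes and sizes. ICML, 2020.
- B. Zhang, T. Cai, Z. Lu, D. He, L. Wang. Towards certifying L-infinity robustness using neural networks with L-inf-dist neurons. ICML, 2021.
- B. Zhang, D. Jiang, D. He, L. Wang. Boosting the certified robustness of L-infinity distance nets. ICLR, 2022a.
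- B. Zhang, D. Jiang, D. He, L. Wang. Rethinking Lipschitz neural networks and certified robustness: a Boolean function perspective. NeurIPS, 2022b.

## Appendix A. Proof of Theorem 3.2 and Its Consequences

We use the parameters
$$\theta=\frac\delta6,\qquad B=R+1,\qquad \gamma=\frac{\theta^2}{9B^2},\qquad N=\Big\lceil\frac{40Kn^2(T+1)}{\theta\eta}\Big\rceil,$$
where $T$ is the smallest odd integer with $T\ge\gamma^{-1}\ln(B/\theta)$. They satisfy
$$\big(\gamma+\sqrt{2\gamma}\big)B\le\theta,\qquad(1-\gamma)^TB\le\theta. \tag{9}$$

### A.1 A single Gaussian

Let $\mu=\mathcal N(0,\Gamma)$ give mass at least $1/2$ to the ball $\{\|x\|\le B\}$. Build the tree of Section 4.2 to depth $T+1$, and let $X\sim\mu$ be independent of it. By (9),
$$\|y_v(x)-z_v\|\le\theta\quad\text{whenever }\|x\|\le B\text{ and }v\text{ has depth }T\text{ or }T+1. \tag{10}$$

**Lemma A.1.** Let $\varphi^-$ and $\varphi^+$ be fixed functions. Suppose that for all $\|x\|\le B$ and all nodes $v$ at depth $T$,
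$$\varphi^-(y_v)\ \le\ b_v\ \le\ \min_{v'\text{ child of }v}\big[\varphi^+(y_{v'})+\|y_{v'}-y_v\|\big], \tag{11}$$
where $y_v=y_v(x)$. Then, with probability at least $1-2(T+1)/N$, either $\|X\|>B$ or
$$\inf_{\|y-X\|\le\theta}\varphi^-(y)-\theta\ \le\ q(X)\ \le\ \varphi^+(X).$$

*Proof.* The recursion (3) is monotone in the values at depth $T$. So (11) gives
$$V^{T,\varphi^-}(x)\le q(x)\le V^{T+1,\varphi^+}(x)\qquad\text{for }\|x\|\le B.$$
By Lemma 4.1(a), the event that $\|X\|\le B$ and the upper bound fails has probability at most $(T+1)/(2N)$.

Let $E$ be the event that $\|X\|\le B$ and the lower bound fails. It depends only on $X$ and the tree. Let $Y$ be a fresh step from $X$. Its noise $G$ satisfies $\|G\|\le B$ with probability at least $1/2$, independently of $E$. When both events occur, (9) gives $\|X-Y\|\le\theta$, and so
$$V^{T,\varphi^-}(X)+\|X-Y\|\le q(X)+\theta<\varphi^-(Y).$$
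Lemma 4.1(b) now gives $\Pr[E]/2\le(T+1)/(2N)$. Adding the two failure probabilities proves the lemma. ∎

**Lemma A.2.** Let $q_c$ be the function (7) with the biases (8) for class $c$. With probability at least $1-2K(T+1)/N$, the following holds. If $\|X\|\le B$ and $\rho(X)>2\theta$, then
$$q_{h(X)}(X)\ge\rho(X)-3\theta,\qquad q_c(X)\le-\rho(X)+3\theta\quad\text{for all }c\ne h(X).$$

*Proof.* Fix $c$ and define
$$\varphi^-(y)=\begin{cases}r_c(y)-\theta,&r_c(y)>\theta,\\-1,&\text{otherwise},\end{cases}\qquad \varphi^+(y)=\begin{cases}r_c(y)+3\theta,&r_c(y)\le-2\theta,\\1,&\text{otherwise}.\end{cases}$$
We verify (11). Since $-1\le b_v\le1$, only the first case of each definition needs checking.

*Lower bound.* Suppose $r_c(y_v)>\theta$. By (10) and Proposition 2.2, $r_c(z_v)\ge r_c(y_v)-\theta>0$, so $h(z_v)=c$. An attack cannot underestimate the robust radius. Hence $b_v=\hat\rho_v\ge\rho(z_v)\ge\varphi^-(y_v)$.

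*Upper bound.* Suppose that a child $v'$ has $r_c(y_{v'})\le-2\theta$. If $h(z_v)\ne c$, then $b_v=-1\le\varphi^+(y_{v'})$. So assume $h(z_v)=c$. Put $p=-r_c(z_{v'})$ and $\ell=\|z_{v'}-z_v\|$. By (10),
$$p\ge-r_c(y_{v'})-\theta\ge\theta.$$
No point at distance less than $p$ from $z_{v'}$ has label $c$. In particular $\ell\ge p$, and every point of $[z_v,z_{v'}]$ whose distance from $z_v$ lies in $(\ell-p,\ell]$ has a label other than $c$.

This interval contains a multiple $t$ of $\theta$ with $t\le\ell-p+\theta$. Either the point at distance $t$ is queried, or $t>1$. In both cases $b_v\le t$.

The vectors $z_{v'}-z_v$ and $y_{v'}-y_v$ differ by $\gamma(1-\gamma)^Tx$, so $\ell\le\|y_{v'}-y_v\|+\theta$. Altogether,
$$b_v\le\ell-p+\theta\le\|y_{v'}-y_v\|+r_c(y_{v'})+3\theta,$$
which proves (11).

Now apply Lemma A.1 to every class, and suppose $\|X\|\le B$ and $\rho(X)>2\theta$. For $c=h(X)$, every $y$ within $\theta$ of $X$ has $r_c(y)\ge\rho(X)-\theta>\theta$. So $\varphi^-(y)\ge\rho(X)-2\theta$, and $q_c(X)\ge\rho(X)-3\theta$. For $c\neq h(X)$, we have $q_c(X)\le\varphi^+(X)=-\rho(X)+3\theta$. ∎

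### A.2 Implementation by $\ell_\infty$-distance neurons

On a bounded set of inputs $t$, one neuron can compute
$$\max_{i\in P}\,(\sigma_it_i+a_i) \tag{12}$$
for any nonempty index set $P$, signs $\sigma_i$ and constants $a_i$. To see this, take weights $-\sigma_i(C+a_i)$ for $i\in P$, weights $0$ outside $P$, and bias $-C$, with $C$ sufficiently large. Zhang et al. (2022a, Appendix A) use the same device. Such a neuron ignores the inputs outside $P$, so subnetworks can be placed side by side.

**Lemma A.3.** For any biases, there is an $\ell_\infty$-distance net $\tilde q$ with $T+4$ layers and size $N^{O(T^2)}$ such that $|\tilde q(x)-q(x)|\le\theta$ for all $\|x\|\le B$.

*Proof.* Layer 1 computes $t_v=\|x-w_v\|-\|w_v\|\in[-B,B]$ for all nodes at depths $1,\dots,T$. For each path, the bracket in (7) is a 1-Lipschitz affine function $A(t)$ of $t=(t_{v_1},\dots,t_{v_T})$.

Take a grid $\mathcal G$ of at most $(2B/\theta+2)^T\le N^T$ points, such that every point of $[-B,B]^T$ is within $\theta/2$ of the grid. Then
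$$A(t)-\theta\le\max_{p\in\mathcal G}\,[A(p)-\|t-p\|]\le A(t).$$
Using (12), layer 2 computes all $\pm t_v$, layer 3 computes all $\|t-p\|-A(p)$, and layer 4 takes the maximum of their negatives for each path.

The remaining $T$ layers compute the maxima and minima in (7). We store the negative of each minimum, so each operation has the form (12). These operations do not increase the error. The tree has $N^{O(T^2)}$ nodes, which gives the size bound. ∎

### A.3 Several signals

*Proof of Theorem 3.2.* For each ordered pair $(a,b)\in[n]^2$, put $\Delta=s_a-s_b$, so that $\|\Delta\|\le1$. Let
$$X=s_b+\xi+\lambda\Delta,\qquad\lambda\sim\mathcal N(0,1)\text{ independent of }\xi.$$
This is a Gaussian with mean $s_b$ and covariance $\Gamma=\Sigma+\Delta\Delta^\top$. Moreover,
$$\Pr[\|X-s_b\|\le B]\ge\Pr[\|\xi\|\le R]\,\Pr[|\lambda|\le1]\ge0.75\cdot0.68>\tfrac12.$$
Apply Lemmas A.2 and A.3 with the origin moved to $s_b$, and call the resulting networks $g_c^{ab}$.

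Fix $e\in\{a,b\}$ and let $x=s_e+\xi$. Say that the pair *fails at $e$* if $\|\xi\|\le R$, $\rho(x)>6\theta$, and one of the following inequalities is false:
$$g^{ab}_{h(x)}(x)\ge\rho(x)-6\theta,\qquad g_c^{ab}(x)\le-\rho(x)+6\theta\quad(c\ne h(x)). \tag{13}$$
This event is independent of $\lambda$. Let $I=[0,\theta]$ if $e=b$, and $I=[1-\theta,1]$ otherwise. Then $\Pr[\lambda\in I]\ge\theta/5$.

Suppose that $\lambda\in I$, $\|\xi\|\le R$ and $\rho(x)>6\theta$. Then $\|X-x\|\le\theta$ and $\|X-s_b\|\le B$. It follows that $h(X)=h(x)$ and $\rho(X)\ge\rho(x)-\theta>2\theta$. The inequalities of Lemma A.2 at $X$ then imply (13). Indeed, we lose $\theta$ in Lemma A.3, $\theta$ in moving the network's input from $X$ to $x$, and $\theta$ in replacing $\rho(X)$ by $\rho(x)$. Consequently,
$$\Pr[\text{the pair fails at }e]\le\frac5\theta\cdot\frac{2K(T+1)}N\le\frac\eta{4n^2}.$$
By a union bound, with probability at least $1-\eta$ we have $\|\xi\|\le R$ and no pair fails.

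Using two more layers, define
$$g_c=\max_{a\in[n]}\ \min_{b\in[n]}\ g_c^{ab}.$$
We choose the constants in (12) large enough for all inputs within distance $B$ of a signal. On these inputs, for every $e$,
$$\min_b g_c^{eb}\ \le\ g_c\ \le\ \max_a g_c^{ae}. \tag{14}$$
Every pair appearing in (14) contains $e$. So $g$ inherits (13) at $x=s_e+\xi$, and (1) follows because $6\theta=\delta$.

The depth is $T+6=\tilde O(R^2/\delta^2)$. Each node at depth $T+1$ costs at most $1+1/\theta$ queries, at locations that do not depend on $h$. The size and the number of queries are therefore at most
$$Kn^2N^{O(T^2)}=(nK/\eta)^{\tilde O(R^4/\delta^4)}.$$
All parameters are explicit, and can be computed in time polynomial in this quantity and $d$. ∎

*Proof of Theorem 3.3.* Take $b_v=f(z_v)$ and $\varphi^\pm=f\pm\theta$. Condition (11) follows from (10) and the Lipschitz property:
$$f(y_v)-\theta\le f(z_v)\le f(y_v)+\theta\le f(y_{v'})+\|y_{v'}-y_v\|+\theta.$$
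Lemma A.1 then gives $|q(X)-f(X)|\le3\theta$ in place of Lemma A.2. The preceding proof yields $|g^{ab}(x)-f(x)|\le6\theta$ in place of (13), and (14) completes the argument. ∎

*Proof of Corollary 3.4.* Apply Theorem 3.2 with failure probability $\eta'=e^{-(H+1)/\eta}$ and $R^2=2\ln(4d/\eta')$. This gives the stated running time.

Let $P$ and $Q$ be the joint laws of the algorithm's randomness and an independent input drawn from $\mathcal D_x$ and from $\mu$, respectively. Let $E$ be the event that $\rho(x)>\delta$ and (1) fails. Then $Q(E)\le\eta'$. The data processing inequality gives
$$H\ge\mathrm{KL}(P\|Q)\ge P(E)\ln(1/\eta')-\ln2,$$
so $P(E)\le\eta$. Outside $E$, every example with $h(x)=y$ and $\rho(x)>\epsilon+\delta$ is certified at radius $\epsilon$. ∎

## Appendix B. Proofs of the Lower Bounds

*Proof of Proposition 5.1.* For each $\chi:\{\pm1\}^d\to\{1,2\}$, let $h_\chi(x)=\chi(\operatorname{sign}x)$. On the event $E=\{\min_i|x_i|>\delta\}$, all these classifiers have $\rho(x)>\delta$. Also,
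$$\Pr[E]\ge(1-\delta)^d\ge e^{-2\delta d}\ge8\eta.$$

Suppose that every $h_\chi$ has a suitable net of size at most $S$. Conditioned on $E$, this net disagrees with $h_\chi$ with probability at most $1/8$. By averaging, we can fix the magnitudes $|x_i|$ so that the disagreement rate on the resulting $2^d$ points, averaged over $\chi$, is at most $1/8$. For at least half of all $\chi$, the rate is then at most $1/4$.

By Hoeffding's inequality, one labeling of these points is within relative distance $1/4$ of at most an $e^{-2^d/8}$ fraction of all $\chi$. The nets must therefore realize at least $\frac12e^{2^d/8}$ labelings.

We use the following theorem of Goldberg & Jerrum (1995). A class with $p$ real parameters, whose membership test takes $t$ arithmetic operations and comparisons, has VC dimension $O(pt)$. For a fixed sequence of layer widths, we have $p,t=O((S+d)^2)$, and there are at most $2^S$ such sequences. By Sauer's lemma, the number of labelings is at most $\exp(O(d(S+d)^4))$. Thus $S\ge2^{\Omega(d)}=(1/\eta)^{\Omega(1/\delta)}$. ∎

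*Proof of Proposition 5.2.* Let $U$ be the symmetric Sylvester–Hadamard matrix divided by $\sqrt d$. Then $U^2=I$, $\operatorname{tr}U=0$ and $|U_{ij}|=d^{-1/2}$. Put $\Sigma_\pm=(I\pm U)/2$. These are complementary orthogonal projections of rank $d/2$. Let $X_\pm\sim\mathcal N(0,\Sigma_\pm)$ be independent.

(a) The function $\|\Sigma_+x\|_2-\|\Sigma_-x\|_2$ is $\sqrt{2d}$-Lipschitz. At $X_\pm$ it equals $\pm\|X_\pm\|_2$, and $\|X_\pm\|_2\ge\frac23\sqrt{d/2}$ with probability $1-e^{-\Omega(d)}$. Its sign is the required classifier.

(b) We use the smooth-maximum comparison of Chatterjee (2005), which is a close relative of the $\ell_p$-relaxation used to train these networks. Replace each neuron $\|t-w\|+b$ by
$$\frac1\beta\ln\sum_{i}\big(e^{\beta(t_i-w_i)}+e^{-\beta(t_i-w_i)}\big)+b,\qquad\beta=\frac{2L\ln(2M)}\epsilon .$$
Each layer adds an error of at most $\ln(2M)/\beta$, so each logit changes by at most $\epsilon/2$.

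A smoothed neuron has the form $u=\beta^{-1}\ln\sum_je^{\beta a_j}$. With softmax weights $\pi_j$,
$$\nabla u=\sum_j\pi_j\nabla a_j,\qquad\nabla^2u=\sum_j\pi_j\nabla^2a_j+\beta\Big(\sum_j\pi_j\nabla a_j\nabla a_j^\top-\nabla u\nabla u^\top\Big).$$
By induction, a neuron in layer $l$ satisfies $\|\nabla u\|_1\le1$ and $\sum_{i,j}|\partial_{ij}u|\le2\beta l$.

Let $m$ be the smoothed logit of class $+$ minus that of class $-$. Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$, and set $\Phi=\psi(m/\epsilon)$. Then
$$\sum_{i,j}|\partial_{ij}\Phi|=O\big(\epsilon^{-2}+\beta L/\epsilon\big)=O\big(L^2\ln(2M)/\epsilon^2\big).$$
Gaussian interpolation gives
$$\mathbb E\Phi(X_+)-\mathbb E\Phi(X_-)=\frac12\int_0^1\sum_{i,j}U_{ij}\,\mathbb E\,\partial_{ij}\Phi\big(\sqrt t\,X_++\sqrt{1-t}\,X_-\big)\,dt=O\Big(\frac{L^2\ln(2M)}{\epsilon^2\sqrt d}\Big).$$

An input certified for class $+$ at radius $\epsilon$ has $\Phi=1$, and one certified for class $-$ has $\Phi=0$. The certified accuracy is therefore at most $\frac12\big(\mathbb E\Phi(X_+)+1-\mathbb E\Phi(X_-)\big)$, which proves (b). ∎
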